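\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}

\title{A Short Proof of the Shortest-Path Defense Theorem for dDAB Games with Limited Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the defense of a shortest path in the dynamic Defender-Attacker Blotto (dDAB) game on an undirected graph, where the defender sees only the attacker assets within $k$ hops of the path. Chen et al.\ determined the amount of defender assets that suffices in every graph and is necessary in the worst one. We give a short, self-contained proof of their theorem, with the assets of both players arbitrarily divisible. For sufficiency, one formula gives the position of every defender as a function of the attacker's current position. For necessity, we add up the defender's assets over disjoint neighborhoods in one explicit graph.
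\end{abstract}

\section{Introduction}

A robot team that protects a route needs fewer robots if it is warned of intruders earlier. The dynamic Defender-Attacker Blotto (dDAB) game of Shishika et al.~\cite{shishika} offers a setting in which to measure this saving. Two players take turns moving assets through a graph, and the defender loses as soon as it is outnumbered at a protected node. Guan et al.~\cite{guan} analyze the game on general graphs under full information. Chen et al.~\cite{chen} treat the case in which the protected nodes form a shortest path and the defender sees $k$ hops out from it. They find the exact worst-case requirement, which is roughly three defenders per attacker for every $2k+3$ path nodes.

Their proof, the only earlier one we know of, uses six lemmas and two algorithms. Platoons of three defenders are steered by an ``advantage'' computed at each path node. One then shows that the steering instructions never conflict, that an initialization loop terminates, and that the platoons return home in time when the attacker disappears. The lower bound first moves all defenders onto the path and then works through the possible remainders of the path length modulo $2k+3$.

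Shortest paths have also long been guarded in the game of Cops and Robbers. Aigner and Fromme~\cite{aigner} showed that one cop can guard such a path. In the usual form of their argument, the cop follows the robber's \emph{shadow}, the path node that is as far from the start of the path as the robber is. Beveridge et al.~\cite[Cor.~3.2]{beveridge} flank this cop with two others, and Bradshaw and Hosseini~\cite[Lemma~2.4]{bradshaw} use this formation to occupy every path node that the robber can step onto. Their lemma is in essence the full-visibility defense against an attacker that does not split.

In this work, we reprove the theorem of~\cite{chen} by confining the shadow to an interval that shrinks to a point as the attacker moves out of sight. The defenders' positions then depend only on the attacker's current position, so there are no platoon dynamics to analyze. The lower bound is a single sum, which covers off-path defenders, fractional defenders and all remainders at once.

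Several ingredients are taken from~\cite{chen}: the partitions of size $2k+3$, the platoons of three, and the attack from a node adjacent to three path nodes. The shrinking interval corresponds to a bound that is derived by induction in the proof of their Lemma~3; we make it part of the definition of the strategy. Treating a split attacker by superposition is also an existing idea~\cite{chen,guan}. No result of these papers is assumed below.

\section{Problem Formulation}

We use the model of~\cite{chen}, numbering the path from zero. Let $\cG=(\cV,\mathcal{E})$ be a finite undirected graph with distance $d$, and write $u\sim v$ if $u$ and $v$ are equal or adjacent. The protected path $\cP$ has nodes $S=p_0,p_1,\dots,p_{n-1}=T$, where $n=|\cP|\ge 3$.

\begin{assumption}\label{as:short}
The path is a shortest one: $d(S,T)=n-1$.
\end{assumption}

The states of the defender and the attacker at time $t$ are vectors $x(t),y(t)\in\mathbb{R}_{\ge0}^{\cV}$, whose entries sum to the known budgets $X>0$ and $Y>0$. In a \emph{move}, a player distributes the assets at each node $u$ among the nodes $v\sim u$. Equivalently, it multiplies its state by a column stochastic matrix $K$ with $K_{vu}=0$ unless $u\sim v$.

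The attacker chooses $y(0)$, and the defender may inspect it before choosing $x(0)$. In step $t$, the defender moves from $x(t)$ to $x(t+1)$. The attacker sees the result and then moves from $y(t)$ to $y(t+1)$. A strategy \emph{defends} $\cP$ if, however the attacker plays,
\begin{equation}\label{eq:safe}
x_p(t)\ge y_p(t)\qquad\text{for all } p\in\cP,\ t\ge0.
\end{equation}

For an integer sensing horizon $k\ge0$, the visible region is
\[
\cU_k=\{v\in\cV : d(v,\cP)\le k\}.
\]
In step $t$ the defender observes only the restriction $\widehat y(t)$ of $y(t)$ to $\cU_k$. Its policy is deterministic and selects a move as a function of $x(t)$ and $\widehat y(t)$.

\subsection{Properties of Distance Functions}\label{sec:prop}

A function $h$ on $\cV$ is \emph{$1$-Lipschitz} if $|h(u)-h(v)|\le1$ whenever $u\sim v$. Constants and distances to a fixed set of nodes are $1$-Lipschitz. The property is preserved by negation, by adding a constant, and by pointwise minima and maxima.

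Assumption~\ref{as:short} gives $d(S,p_j)=j$ for every $j$, and so
\begin{equation}\label{eq:shadow}
v\sim p_j\quad\Longrightarrow\quad j-1\le d(S,v)\le j+1.
\end{equation}

\section{Main Result}

\begin{theorem}[Chen et al.~\cite{chen}]\label{thm:main}
Let $n\ge3$ and $k\ge0$, and put
\begin{equation}\label{eq:N}
N=3\left\lfloor\frac{n}{2k+3}\right\rfloor+\min\{n\bmod(2k+3),\,3\}.
\end{equation}
\begin{enumerate}
\item If $X\ge NY$, then every shortest path with $n$ nodes, in every graph, can be defended with sensing horizon $k$.
\item There is a graph containing a shortest path with $n$ nodes that cannot be defended with sensing horizon $k$ if $X<NY$.
\end{enumerate}
\end{theorem}

The second part is what~\cite{chen} calls necessity across all graph structures. Our proof of it applies even to a defender that knows the graph and remembers all of its observations.

\section{Proof of Theorem~\ref{thm:main}}

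Both directions use the same description of $N$. Let $A$ be the set of multiples of $2k+3$ in $\{0,\dots,n-1\}$. These indices cut $\cP$ into partitions of $2k+3$ nodes, the last possibly shorter. Take the first three indices of each partition, or as many as it has:
\[
I_a=\{a,a+1,a+2\}\cap\{0,\dots,n-1\},\qquad I=\bigcup_{a\in A}I_a.
\]
Then $|I|=N$. Section~\ref{sec:suff} assigns one guard to each index in $I$, and Section~\ref{sec:nec} shows that each index costs the defender $Y$ assets. Section~\ref{sec:frac} turns the guards into a policy against an attacker that splits.

\subsection{Sufficient Guard Positions}\label{sec:suff}

Suppose that the attacker is at $v$. The guards $i\in I_a$ form a platoon, and all of them are shifted from the nodes $p_i$ toward $T$ by the same amount $s_a(v)$. We take $s_a(v)$ to be the point of the interval $[e(v),\,2k-e(v)]$ closest to $d(S,v)-a-1$, where
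\[
e(v)=\min\{k,\ d(v,\cU_1)\}.
\]
Explicitly,
\begin{equation}\label{eq:shift}
s_a(v)=\max\bigl\{e(v),\,\min\{d(S,v)-a-1,\,2k-e(v)\}\bigr\}.
\end{equation}
Guard $i\in I_a$ stands at
\[
g_i(v)=p_{\min\{i+s_a(v),\,n-1\}}.
\]
On any component of $\cG$ not containing $\cP$, the distances are infinite and \eqref{eq:shift} is the constant $k$.

\begin{lemma}\label{lem:guards}
Under Assumption~\ref{as:short}, the maps $g_i\colon\cV\to\cP$, $i\in I$, have the following properties.
\begin{enumerate}
\item[(a)] If $u\sim v$, then $g_i(u)\sim g_i(v)$.
\item[(b)] Each $g_i$ is constant outside $\cU_k$.
\item[(c)] If $v\sim p_j$, then $g_i(v)=p_j$ for some $i\in I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The index $\min\{i+s_a(v),n-1\}$ is built from distances by the operations listed in Section~\ref{sec:prop}, so it is $1$-Lipschitz.

(b) If $d(v,\cP)\ge k+1$, then $d(v,\cU_1)\ge k$. Hence $e(v)=k$ and $s_a(v)=k$.

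(c) Choose $a\in A$ with $0\le j-a\le 2k+2$. Since $v\in\cU_1$, we have $e(v)=0$, and $s_a(v)$ is the point of $[0,2k]$ closest to $r=d(S,v)-a-1$. The interval $[j-a-2,\,j-a]$ contains $r$ by~\eqref{eq:shadow}, and it meets $[0,2k]$ by the choice of $a$. It therefore contains $s_a(v)$, which lies between $r$ and any point of $[0,2k]$. Thus $i=j-s_a(v)$ belongs to $\{a,a+1,a+2\}$. As $i\le j\le n-1$, we get $i\in I_a$ and $g_i(v)=p_j$.
\end{proof}

This already defeats an attacker that keeps its assets together. Give each guard $Y$ assets, and send guard $i$ to $g_i(v)$ whenever the attacker is at $v$. The move is legal by~(a), needs only visible information by~(b), and covers every path node the attacker can reach next by~(c).

\subsection{Necessary Defender Assets}\label{sec:nec}

\begin{proof}[Proof of necessity for Theorem~\ref{thm:main}]
Start with the path $\cP$. For each $a\in A$, add a \emph{gate} $z_a$ adjacent to all nodes of $W_a=\{p_i:i\in I_a\}$. Add one \emph{hub}, and join it to each gate by a separate path with $L=n+k$ edges.

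A detour from $\cP$ through a single gate takes two edges and changes the path index by at most two. A detour through the hub takes more than $n$ edges. Hence $d(p_i,p_j)=|i-j|$ for all $i,j$, and Assumption~\ref{as:short} holds. Distinct sets $W_a$ are then at distance at least $2k+1$, so the neighborhoods
\[
B_a=\{v : d(v,W_a)\le k\},\qquad a\in A,
\]
are pairwise disjoint.

Fix a strategy that defends $\cP$. For each $a\in A$, consider the attack that starts with all $Y$ assets at the hub and walks them to $z_a$, arriving at time $L$. At time $t\le L$ they are at distance $L+1-t$ from $\cP$, so they are invisible for $t\le L-k$. The state $x^*=x(L-k+1)$ is therefore the same in all of these attacks.

From $z_a$, the attacker can move everything to any node of $W_a$ after seeing $x(L+1)$. So $x(L+1)$ must have at least $Y$ assets on each node of $W_a$. These assets were in $B_a$ in the state $x^*$, which is $k$ moves earlier. Summing over the disjoint neighborhoods gives
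\[
X\ \ge\ \sum_{a\in A}\sum_{v\in B_a}x^*_v\ \ge\ \sum_{a\in A}|I_a|\,Y\ =\ NY.\qedhere
\]
\end{proof}

\subsection{Extension to Fractional Attacker Strategies}\label{sec:frac}

\begin{proof}[Proof of sufficiency for Theorem~\ref{thm:main}]
Let $\lambda=X/(NY)\ge1$, and let $\delta_p$ denote one unit of assets at $p$. To each attacker state $y$ assign the defender state
\[
\Phi(y)=\lambda\sum_{i\in I}\sum_{v\in\cV}y_v\,\delta_{g_i(v)},
\]
whose total is $\lambda NY=X$. By Lemma~\ref{lem:guards}(b), the invisible entries of $y$ enter only through their sum, which is $Y$ minus the sum of the visible entries. Hence $\widehat y$ determines $\Phi(y)$.

The defender starts at $x(0)=\Phi(y(0))$. In step $t$ it selects a move from $x(t)$ to $\Phi(y(t))$, a choice that depends only on $x(t)$ and $\widehat y(t)$. We check that such a move exists. For $t=0$ the defender can stand still. For $t\ge1$ we have $x(t)=\Phi(y(t-1))$ by induction. Let $f_{uv}$ be the amount that the attacker sent from $u$ to $v\sim u$ in step $t-1$, so that
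\[
\sum_v f_{uv}=y_u(t-1),\qquad \sum_u f_{uv}=y_v(t).
\]
Sending $\lambda f_{uv}$ from $g_i(u)$ to $g_i(v)$, for all $i\in I$ and all $u\sim v$, turns $\Phi(y(t-1))$ into $\Phi(y(t))$. This is a move by Lemma~\ref{lem:guards}(a). The defender need not know $f$, since any move with the same result will do.

Finally, for each $p\in\cP$, Lemma~\ref{lem:guards}(c) gives
\[
x_p(t+1)=\Phi(y(t))_p\ \ge\ \sum_{v\sim p}y_v(t)\ \ge\ y_p(t+1).
\]
Likewise $x_p(0)\ge\sum_{v\sim p}y_v(0)\ge y_p(0)$. This proves~\eqref{eq:safe}.
\end{proof}

\section{Illustrative Scenario}

Let $n=10$ and $k=2$, so that $I_0=\{0,1,2\}$, $I_7=\{7,8,9\}$ and $N=6$. Attach a path $v_1v_2v_3$ to $\cP$ by joining $v_1$ to $p_6$, $p_7$ and $p_8$. The table lists the indices of the nodes held by the two platoons as the attacker approaches from the invisible node $v_3$.

\begin{center}
\small
\begin{tabular}{ccccccc}
\toprule
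$v$ & $d(S,v)$ & $[e,2k-e]$ & $s_0$ & $s_7$ & $I_0$ at & $I_7$ at\\
\midrule
$v_3$ & 9 & $[2,2]$ & 2 & 2 & $2,3,4$ & $9,9,9$\\
$v_2$ & 8 & $[1,3]$ & 3 & 1 & $3,4,5$ & $8,9,9$\\
$v_1$ & 7 & $[0,4]$ & 4 & 0 & $4,5,6$ & $7,8,9$\\
\bottomrule
\end{tabular}
\end{center}

In the last row, the platoons jointly cover the threatened nodes $p_6,p_7,p_8$ across a partition boundary. Read upward, the table shows them returning to their waiting positions as the attacker withdraws. Both behaviors come from~\eqref{eq:shift} without any further rule.

\section{Conclusions and Future Work}

We have reproved the exact worst-case asset requirement of~\cite{chen} for defending a shortest path with sensing horizon $k$. Sufficiency follows from three properties of one formula, and necessity from one sum over disjoint neighborhoods.

Section~\ref{sec:frac} uses nothing about the path beyond properties (a)--(c). Finding small families of maps with these properties for other protected sets, such as cycles or trees, would therefore give defender policies for those sets as well.

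\end{document}
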